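# Recovering One LASSO Coefficient from a Sketch: Minimax Bounds with a Log-Star Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Lin and Jin recover an $s$-sparse LASSO or elastic net solution in $\mathbb R^d$ from an $m$-row sketch. On well-conditioned designs their $\ell_2$ error is $O(\eta\sqrt{s\log d/m})$, where $\eta$ bounds the residual. We ask how much smaller the error can be for a *single coefficient*. For ordinary least squares it drops by a factor $\sqrt d$. With an $\ell_1$ penalty, we show in two settings that almost nothing is saved by *any oblivious sketch and any decoder*. Both results assume that the data have sufficiently many rows and that the $\ell_1$ weight lies in an explicit range above the sketching noise.

First, if $\|X^\top X-I\|\le\delta$ for a fixed $\delta\le 1/10$ and $s$ is proportional to $d$, the minimax error is $\eta\sqrt{d/m}\cdot\delta^{\Theta(\log^* d)}$. Second, if $X$ has a small fixed restricted isometry constant and $s$ is large but at most $d^{1-\gamma}$ for a fixed $\gamma>0$, the minimax error is $\Theta(\eta\sqrt{s\log d/m})$.

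## 1 Introduction

For a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, consider

$$
w_*=\arg\min_{w\in\mathbb R^d}\ \frac12\|Xw-y\|_2^2+\frac\lambda2\|w\|_2^2+\tau\|w\|_1. \tag{1}
$$

This is the LASSO if $\lambda=0$ and the elastic net otherwise. Our columns have norm about one, and $0\le\lambda\le1$ throughout. An oblivious sketch keeps only $AX$ and $Ay$, where $A\in\mathbb R^{m\times n}$ is drawn independently of the data.

Yang, Zhang, Lin and Jin [1] solve (1) on the sketched data after increasing $\tau$. If $w_*$ is $s$-sparse, $\|Xw_*-y\|_2\le\eta$ and the problem is well conditioned, they bound the $\ell_p$ error by

$$
O\big(\eta\, s^{1/p}\sqrt{\log d/m}\big),\qquad p\in\{1,2\}. \tag{2}
$$

At $p=\infty$, formula (2) would give an error for each coefficient that does not depend on $s$. There is good reason to expect such a bound, since sketched least squares has one [2]. **We show that this improvement is impossible, and in two regimes we determine how much can be saved.** Our results go beyond [1] in three ways.

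- **The lower bounds hold for every oblivious sketch and decoder.** Suppose $n\ge d+Cm$ and $\eta\sqrt{\log s/m}\le\tau\le c\eta/\sqrt s$. For any fixed small $\delta$, one coefficient has minimax error at least $\eta\sqrt{s/m}\,\delta^{O(\log^*s)}$ over designs with $\|X^\top X-I\|\le\delta$ (Theorem 1).

- **The log-star saving can be attained.** When in addition $s\asymp d$, a new decoder matches this bound up to the constant in the exponent (Theorem 2).

- **For very sparse solutions, only a constant factor can be saved.** Let $s\le d^{1-\gamma}$ be large and fix a small restricted isometry constant. Under similar conditions on $n$ and $\tau$, the $\ell_2$ bound in (2) is the minimax rate for one coefficient, including its logarithm (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 state the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

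**Sketched Sparse Regression.** Pilanci and Wainwright [3] bound the objective error of sketched $\ell_1$-constrained least squares. Mai et al. [4] give upper and lower bounds on the sketch size needed to approximate the sparse regression and LASSO objectives. *These lower bounds do not rule out recovering one coefficient much more accurately than the whole vector.*

**Coordinate-wise Guarantees.** Price, Song and Woodruff [2] show that Gaussian and randomized Hadamard sketches spread the least-squares error almost evenly over the coordinates. For a fixed coordinate of a well-conditioned problem, a Gaussian sketch with $m\ge Cd$ has error $O(\eta/\sqrt m)$ with constant probability. In sparse linear models, debiasing gives root-$n$ estimates of individual coefficients under suitable conditions [5], and Chen et al. [6] study $\ell_\infty$ recovery. Cai and Guo [7] show that dense linear functionals are harder, and the design in our Theorem 3 is close in spirit to their result. *Our target is a coordinate of the penalized solution, which is a nonsmooth function of the data.*

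**Nonsmooth Functionals.** Suppose $\theta\in\mathbb R^d$ is observed in Gaussian noise of level $\sigma$. The functional $\|\theta\|_1/\sqrt d$ has minimax error $\sigma\sqrt{d/\log d}$ [9]; see also [8, 10]. For the worst 1-Lipschitz functional, the error is $\sigma\sqrt d$ [11, 12]. We use the two-prior method of these works and, in Theorem 3, one-sided moment matching in the style of [13]. *A LASSO coefficient has a rate strictly between these two. The argument of [9] corresponds to the first layer of our construction.*

**Other Ingredients.** Viewing iterated soft thresholding as a network goes back to Gregor and LeCun [14]. Our rounding of a Hadamard transform to random signs resembles the Forrelation distribution [15], and it produces $k$-wise indistinguishable laws in the sense of [16]. The decoder uses sample cloning [11] and unbiased estimation by adding imaginary noise [17]. *To our knowledge, the layer-by-layer bounds in Lemmas 2 and 3 are new.*

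## 3 Sketching a Single Coefficient

**Notations.** The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\xi\|_{L_2}=(\mathbb E\|\xi\|^2)^{1/2}$. We write $x^+=\max(x,0)$, and TV denotes total variation distance. Scalar functions act on vectors coordinate-wise. The letter $Z$ denotes an independent standard Gaussian vector. The constants $c,C>0$ are absolute and may change from line to line.

**Assumption 1.** *The design satisfies $\|X^\top X-I\|\le\delta$, where $0<\delta\le1/10$.*

An instance is *admissible* if it satisfies the design assumption, $\|w_*\|_0\le s$ and $\|Xw_*-y\|\le\eta$. Let $\mathcal E_1$ be the infimum of those $\rho$ for which some distribution on $A\in\mathbb R^{m\times n}$ and some decoder $D$ satisfy

$$
\Pr\big(|D(A,AX,Ay)-w_{*1}|\le\rho\big)\ge 2/3
$$

on every admissible instance. The decoder may be randomized and knows all parameters.

**Network Interpretation.** Put $\kappa=1/(1+\lambda)\in[1/2,1]$ and $T(x)=\kappa\,\mathrm{sign}(x)(|x|-\tau)^+$. The optimality condition of (1) is

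$$
w=T(X^\top y+Ww),\qquad W=I-X^\top X. \tag{3}
$$

If $\|W\|\le1/2$, the solution is unique and is 2-Lipschitz in $X^\top y$.

Iterating (3) gives a network in which the $j$-th layer below the output has weight $\delta^j$. A sketch effectively reveals the input $X^\top y$ with noise $\eta/\sqrt m$ per coordinate. Noise passing through the kinks of $T$ creates biases, and these can add up at the output. Removing the bias of one layer exponentiates the noise passed to the next. Since the output averages only $d$ terms, about $\log^*d$ layers can be corrected. The results below make this picture rigorous in both directions.

### 3.1 The Rate Function

Let $L_0(s)=s$ and $L_{j+1}(s)=\max\{1,\log L_j(s)\}$. Let $\log^*s$ be the least $j\ge1$ with $L_j(s)=1$. For $0<\delta<1$, define

$$
\Phi(\delta,s)=\max_{j\ge1}\frac{\delta^j}{\sqrt{L_j(s)}}.
$$

The maximum is attained at some $j\le\log^*s$. If $\delta\le L_1(s)^{-1/2}$, it is attained at $j=1$. For fixed $\delta$,

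$$
\delta^{\log^*s}\le\Phi(\delta,s)\le C_\delta\,\delta^{\log^*s},
$$

because $L_{\log^*s-i}(s)$ grows at least as fast as a tower in $i$.

### 3.2 Theoretical Guarantees

Two lemmas drive the bounds. The first supplies laws that are hard to distinguish but respond differently to a kink.

**Lemma 1.** *There are symmetric probability laws $\nu_+,\nu_-$ on $\mathbb R$, with finite sixth moments, that have the following properties.*

*(a) $\gamma_0:=\frac12(\mathbb E_{\nu_+}g^+-\mathbb E_{\nu_-}g^+)>0$.*

*(b) For $0<h\le1$, the two laws of $hg+Z$ are within TV $Ce^{-1/(4h^2)}$.*

*(c) Let $k$ be a power of two, $N=k^2$, and $H$ the symmetric orthonormal Hadamard matrix of order $N$. For $0<t\le1$, every polynomial of degree at most $k$ in $\sin(tHg)$ has the same expectation under $g\sim\nu_+^{\otimes N}$ and $g\sim\nu_-^{\otimes N}$.*

The second says that, for squared loss, a noisy view of a layer's input is as useful as an exponentially noisier view of its slightly perturbed output. The exchange rate does not depend on the dimension.

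**Lemma 2.** *There is a probability density $K$ on $\mathbb R$ with finite second moment for which the following holds. Let $V\sim K^{\otimes d}$, let $\sigma,h>0$, and put*

$$
\tilde\sigma^2=h^2\big(e^{\sigma^2/h^2}-1\big).
$$

*For every Lipschitz $\Psi:\mathbb R^d\to\mathbb R$ there is a Lipschitz function $\mathcal S\Psi$ such that, for all $u\in\mathbb R^d$ and $b\in\mathbb R$,*

$$
\mathbb E\big(\mathcal S\Psi(u+\sigma Z)-b\big)^2\le\mathbb E\big(\Psi(T(u+hV)+\tilde\sigma Z)-b\big)^2 .
$$

*If $\Psi$ is jointly Lipschitz in further arguments, so is $\mathcal S\Psi$.*

**Theorem 1 (Lower Bound for Nearly Orthonormal Designs).** *Let $2\le s\le d$, $0<\delta\le1/10$, $n\ge d+Cm$ and $\eta\sqrt{\log s/m}\le\tau\le c\eta/\sqrt s$. Then*

$$
\mathcal E_1\ge \frac{c\eta}{\sqrt m}\Big(1+\sqrt s\,\Phi(c\delta,s)\Big).
$$

*This holds even if all columns have unit norm and the decoder is given $X$.*

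**Remark.** The lower limit on $\tau$ is at most of the order of the amount that [1] adds to $\tau$. The upper limit is natural, since a solution with $s$ nonzero entries forces $\tau\sqrt s\le\|X\|\eta$.

**Theorem 2 (Upper Bound for Nearly Orthonormal Designs).** *Let $0<\delta\le1/10$ and $m\ge Cd$. For all $s\le d$ and $\tau>0$, a Gaussian sketch gives*

$$
\mathcal E_1\le \frac{C\eta}{\sqrt m}\Big(1+\sqrt d\,\Phi(9\delta,d)+\sqrt d\,(d/m)^{1/4}\Big).
$$

**Remark.** Suppose $s\asymp d$, $d$ is large, and the hypotheses of Theorem 1 hold. They force $m\gtrsim d\log d$. For fixed $\delta$ the last term in Theorem 2 is then negligible, and

$$
\mathcal E_1=\eta\sqrt{d/m}\cdot\delta^{\Theta(\log^*d)} .
$$

If instead $\delta\le1/(9\sqrt{\log d})$ and $m\ge d^3$, then $\mathcal E_1\asymp\eta m^{-1/2}(1+\delta\sqrt{d/\log d})$. So the $\sqrt{\log d}$ saving familiar from [9] is correct for very small $\delta$, but not for any fixed $\delta>0$.

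To express this as a sketch size, fix $\delta$ and take $s=d$, $\tau=c\eta/\sqrt d$, $\epsilon\le1/\log d$ and $n$ sufficiently large. Accuracy $\epsilon\eta$ in one coefficient then takes $d\,\epsilon^{-2}\delta^{\Theta(\log^*d)}$ rows. Least squares on the same designs needs only $O(d+\epsilon^{-2})$.

## 4 Sparse Solutions under Restricted Isometry

When $s\ll d$, it is usual to constrain the design only on sparse vectors, as in [1].

**Assumption 2.** *For every $2s$-sparse $b$, $\big|\|Xb\|^2-\|b\|^2\big|\le\delta\|b\|^2$, where $0<\delta\le1/100$.*

Under this assumption an $s$-sparse minimizer of (1) is the only minimizer (see Appendix A.3). Define $\mathcal E_2$ in the same way as $\mathcal E_1$, using Assumption 2.

**Theorem 3 (Minimax Error under Restricted Isometry).** *Fix $\gamma\in(0,1)$. Suppose that*

- *$C\le s\le d^{1-\gamma}$ and $(s\log d)^{-1/2}\le\delta\le1/100$;*
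- *$n\ge C\max\{m,\ \delta^{-2}s\log d\}$;*
- *$\eta\sqrt{\log d/m}\le\tau\le c\eta\sqrt{\delta/s}$.*

*Then, for some $c_\gamma>0$ depending only on $\gamma$,*

$$
c_\gamma\,\delta\eta\sqrt{\frac{s\log d}{m}}\le\mathcal E_2\le C\delta\eta\sqrt{\frac{s\log d}{m}} .
$$

**Remark.** The proof also verifies that the estimator of [1] has $\ell_2$ error $O(\eta\sqrt{s\log d/m})$ on this class. For fixed $\delta$, reading off its first coordinate is therefore minimax optimal. For small $\delta$, one further thresholding step is optimal. In the lower bound, one of the two indistinguishable families has $w_*=0$ exactly.

## 5 Conclusions

In the regimes above, the $\ell_2$ guarantee of [1] is nearly or exactly the best possible guarantee even for one coefficient. Three questions remain open:

- Under Assumption 1, our bounds match only for $s\asymp d$. What is the exact rate for $s\ll d$?
- What is the constant in the exponent $\Theta(\log^*d)$?
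- We give no running-time bound for the decoder in Theorem 2. Can its rate be attained in polynomial time?

## A Proofs of Main Theorems

We use two standard facts.

**Gaussian embedding** [18]. Let $A$ have $m$ rows and independent $N(0,1/m)$ entries. Fix a $k$-dimensional subspace, and let $t>0$ with $m\ge k+t$. With probability at least $1-2e^{-t}$, all $a,b$ in the subspace satisfy

$$
|a^\top(A^\top A-I)b|\le C\sqrt{(k+t)/m}\,\|a\|\|b\|. \tag{4}
$$

**Two priors.** Consider two distributions on instances. Suppose that, with probability at least $0.95$, the first gives an admissible instance with $w_{*1}\ge\Delta$, and the second gives an admissible instance with $w_{*1}\le0$. Suppose also that, for every fixed $A$, the decoder's two views are within TV $0.1$. Then the minimax error is at least $\Delta/2$. Otherwise the event $D>\Delta/2$ would have probability above $0.63$ under the first distribution and below $0.37$ under the second.

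### A.1 Proof of Theorem 1

Let $\sigma=c_1\eta/\sqrt m$, where the absolute constant $c_1\le1$ is fixed in Step 4. Note that $\sigma^2\log s\le\tau^2$. Write $X^\top y=\tau\mathbf 1+\theta$ and $\phi(x)=T(\tau+x)$. Then (3) reads

$$
w=\phi(\theta+Ww).
$$

The function $\phi$ is 1-Lipschitz, equals $\kappa x$ for $x\ge0$, and is nonpositive for $x\le0$. Also,

$$
|\phi(x)-\kappa x^+|\le(|x|-2\tau)^+\le x^2/(8\tau). \tag{5}
$$

Since $\phi(0)=0$, the solution satisfies $\|w(\theta)\|\le2\|\theta\|$ whenever $\|W\|\le1/2$. Steps 1–3 construct a hard problem for an observer of $\theta+\sigma Z$. Step 4 embeds it in a sketch.

**Step 1: Gadgets.** Fix $\beta\le1/4$. A *gadget* of depth $i$ and size $p$ consists of:

- a symmetric matrix $W$ on $p$ coordinates divided into $i$ layers, whose only nonzero blocks join consecutive layers and have norm at most $\beta$;
- a unit vector $a$ supported on the last layer;
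- two priors $\pi_\pm$ on $\theta\in\mathbb R^p$.

Separating the odd and even blocks shows that $\|W\|\le2\beta$. The *output* of the gadget is $F=a^\top w(\theta)$. Write $\mathbb E_\pm F=\bar F\pm\Gamma$. We require

$$
\Gamma>0,\qquad \mathrm{Var}_\pm F\le C_0^2\Gamma^2,\qquad\text{where } C_0=1+2\max_\pm\|g\|_{L_2(\nu_\pm)}/\gamma_0 . \tag{6}
$$

The *leakage* $\epsilon$ is the TV between the two laws of $\theta+\sigma Z$. Put $R^2=\max_\pm\mathbb E_\pm\|\theta\|^2$. Then $\Gamma\le2R$ and $|\bar F|\le2R$.

Here is a sufficient condition for (6). Suppose the last layer has $N$ coordinates and $a=\mathbf 1/\sqrt N$ there. Let $v$ be the solution on that layer. Suppose that for some $\Lambda>0$, under each prior there is a vector $g\sim\nu_\pm^{\otimes N}$ with

$$
\|v-\kappa\Lambda g^+\|_{L_2}\le\gamma_0\Lambda\sqrt N/4. \tag{7}
$$

Then $F$ is within $\kappa\gamma_0\Lambda\sqrt N/2$, in $L_2$, of $\kappa\Lambda N^{-1/2}\sum_jg_j^+$. Comparing means gives $\Gamma\ge\kappa\gamma_0\Lambda\sqrt N/2$. Comparing standard deviations then gives (6).

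**Step 2: Adding a layer.** Take $Q$ copies of a gadget and a matrix $U\in\mathbb R^{N\times Q}$ with orthonormal rows. To *join the copies by $U$*, add a layer of $N$ coordinates. Set the block of $W$ between new coordinate $j$ and copy $q$ to $\beta U_{jq}a^\top$. Set $\theta=-\beta\bar FU\mathbf 1$ on the new layer. The new block has norm $\beta$.

Let $F_q$ be the output of copy $q$ in isolation, and put $x=\beta U(F_q-\bar F)_{q\le Q}$. We claim that the solution $v$ on the new layer satisfies

$$
v=\phi(x+b),\qquad\|b\|\le4\beta^2\|x\|. \tag{8}
$$

Indeed, joining adds $\beta(U^\top v)_qa$ to the input of copy $q$. This changes its output by at most $2\beta|(U^\top v)_q|$. Hence $v=\phi(x+b)$ with $\|b\|\le2\beta^2\|v\|$. Since $\|v\|\le\|x\|+\|b\|$, we get $\|v\|\le2\|x\|$, which proves (8).

The next lemma, proved in Appendix B.3, shows that one layer makes the leakage exponentially smaller at the cost of a factor $c\beta$ in signal.

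**Lemma 3.** *There are absolute constants $M\in\mathbb N$, $\beta_0\in(0,1/4]$ and $c>0$ with the following property. Let $\beta\le\beta_0$, and take a gadget of depth $i$ with $R\le c\tau$. Let $k$ be a power of two with $Mk^2\epsilon\le1/e$. Then there is a gadget of depth $i+1$ with*

$$
p'=k^2(Mp+1),\qquad \epsilon'\le e^{-k},\qquad \frac{\Gamma'}{\sqrt{p'}}\ge c\beta\frac{\Gamma}{\sqrt p},\qquad \frac{R'^2}{p'}\le\frac{2R^2}{p}.
$$

**Step 3: Iteration.** Set $\beta=\beta_0\delta$ and $L_j=L_j(s)$. Fix $1\le\ell\le\log^*s$, and first suppose that $s$ is large. All $o(\cdot)$ terms below are uniform in $\ell$ and $\delta$. Choose $C_1\ge3$ with $4MC_1^2e^{2-C_1}\le1/e$. We build gadgets of depths $i=1,\dots,\ell$ with leakage

$$
\epsilon_i\le\exp(-C_1L_{\ell-i+1}).
$$

At depth one, take a single coordinate with $W=0$ and $\theta=h\sigma g$, where $g\sim\nu_\pm$ and $h=c/\sqrt{L_\ell}$. Lemma 1(b) gives the leakage bound if $c$ is small. Since $\sigma=o(\tau)$, inequality (5) gives (7) with $\Lambda=h\sigma$. Thus $\Gamma_1\ge c\sigma/\sqrt{L_\ell}$ and $R_1\le C\sigma$.

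To pass from depth $i<\ell$ to depth $i+1$, apply Lemma 3 with a power of two $k\in[C_1L_{\ell-i},2C_1L_{\ell-i}]$. We check its two hypotheses. First, $L_{\ell-i}\le e^{L_{\ell-i+1}}$ gives

$$
Mk^2\epsilon_i\le4MC_1^2e^{(2-C_1)L_{\ell-i+1}}\le1/e .
$$

Second, all earlier steps used $k\le2C_1L_2$. Therefore $2^ip_i\le(CL_2^2)^{\log^*s}=o(\log s)$, and $R_i^2\le C2^ip_i\sigma^2=o(\tau^2)$.

The last gadget satisfies

$$
p_\ell=o(\log^3s),\qquad \epsilon_\ell\le s^{-3},\qquad \Gamma_\ell\ge c(c\beta)^{\ell-1}\sigma\sqrt{p_\ell/L_\ell}.
$$

Take $Q=\lfloor(s-1)/p_\ell\rfloor$ independent copies, all drawn from $\pi_+$ or all from $\pi_-$. Join them by $U=\mathbf 1^\top/\sqrt Q$, and call the new coordinate $1$. The resulting system has at most $s$ coordinates. Its matrix $W$ has zero diagonal and norm at most $\delta$. Its leakage is at most $Qs^{-3}=o(1)$, and

$$
\mathbb E_\pm\|\theta\|^2\le C2^\ell\sigma^2s=o(\tau^2s).
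$$

The variable $x$ in (8) has mean $\pm\beta\sqrt Q\,\Gamma_\ell$ and standard deviation at most $C_0\beta\Gamma_\ell$. By Chebyshev's inequality and (8), the following hold with probability $1-o(1)$. Under the minus prior, $w_1\le0$. Under the plus prior,

$$
w_1\ge\beta\sqrt Q\,\Gamma_\ell/8\ge c\,(c\delta)^\ell\sigma\sqrt{s/L_\ell}.
$$

Under both, $\|\theta\|\le\tau\sqrt s$. Optimizing over $\ell$ gives a gap $\Delta\ge c\sigma\sqrt s\,\Phi(c\delta,s)$.

Separately, a single coordinate with $\theta\in\{0,\sigma/20\}$ has gap at least $\sigma/40$ and leakage at most $0.02$. This supplies the first term of the theorem and also covers bounded $s$.

**Step 4: Embedding.** Let the system have $p\le s$ coordinates, and put $G=I-W$. Use $d-p$ rows and columns of $X$ for an identity block on which $y=0$. Those coefficients of $w_*$ vanish. There remain $n'\ge Cm$ rows. On them we may assume that $A$ has $m$ orthonormal rows, since enlarging its row space only helps the decoder.

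Let $O$ be a uniformly random $n'\times p$ matrix with orthonormal columns. On the remaining block, set

$$
X=OG^{1/2},\qquad y=OG^{-1/2}(\tau\mathbf 1+\theta)+\xi,\qquad \xi\sim N\big(0,\varrho^2(I-OO^\top)\big),
$$

where $\varrho^2=\eta^2/(400n')$. Then $X^\top X=G$, which has unit diagonal, and $X^\top y=\tau\mathbf 1+\theta$.

By Markov's inequality, $\|\xi\|\le\eta/2$ with probability at least $0.99$. If $\|\theta\|\le\tau\sqrt s$, optimality gives

$$
\|Gw_*-X^\top y\|\le\lambda\|w_*\|+\tau\sqrt s\le3\tau\sqrt s.
$$

The residual is then at most $\eta/2+4\tau\sqrt s\le\eta$, so the instance is admissible.

The range of $\tau$ implies $p\le m$. Write $O=J(J^\top J)^{-1/2}$ with $J$ standard Gaussian, and apply (4) to the rescaled matrices $J$ and $AJ$. With probability at least $0.99$, the matrix $B=AO$ satisfies $\|B\|^2\le C'm/n'\le1/2$, where $C'$ is absolute.

Give $O$ to the decoder. The noise $A\xi$ has covariance

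$$
\varrho^2(I-BB^\top)\succeq\tfrac12\varrho^2I\succeq\sigma^2BG^{-1}B^\top,
$$

provided $c_1$ is small. Thus $Ay$ can be simulated by adding independent Gaussian noise to $BG^{-1/2}(\tau\mathbf 1+\theta+\sigma Z)$. The decoder's two views are therefore within TV $0.03$, and the two-prior bound completes the proof. ∎

### A.2 Proof of Theorem 2

**Step 1: Known matrix and white noise.** Suppose we know a symmetric $W$ with $\|W\|\le\delta$, a vector $w^\circ$, and a noise level $\sigma>0$. We observe $\vartheta+\sigma Z$. Let $w(\vartheta)$ solve $w=T(\vartheta+Ww)$, and put $\Phi_*=\Phi(9\delta,d)$. For any $\ell\ge1$, we construct an estimator of $w_1(\vartheta)$ with root mean squared error at most

$$
C\sigma(1+\sqrt d\,\Phi_*)+\delta^{\ell+1}\|w^\circ-w(\vartheta)\|. \tag{9}
$$

Adding and subtracting fresh Gaussian noise turns one observation into two independent ones with twice the variance. Repeating this gives independent $Y_j\sim N(\vartheta,2^{j+1}\sigma^2I)$ for $0\le j\le\ell$.

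Put $h_j=\sigma\Phi_*/(3\delta)^j$. For the analysis, take independent $V^{(j)}\sim K^{\otimes d}$ and define a perturbed iteration:

$$
w^{(\ell+1)}=w^\circ,\qquad u^{(j)}=\vartheta+Ww^{(j+1)},\qquad w^{(j)}=T(u^{(j)}+h_jV^{(j)}).
$$

Define noise levels by $\tilde\sigma_{\ell+1}=0$ and

$$
\sigma_j^2=2^{j+1}\sigma^2+\delta^2\tilde\sigma_{j+1}^2,\qquad \tilde\sigma_j^2=h_j^2\big(e^{\sigma_j^2/h_j^2}-1\big).
$$

Let $\Psi_0(x)=T(x_1)$. We construct Lipschitz functions $\Psi_j$, not depending on $\vartheta$, such that the mean squared error of

$$
\Psi_j(u^{(j)}+\sigma_jZ;\ Y_0,\dots,Y_{j-1})
$$

is nonincreasing in $j$. Given $\Psi_j$ with $j<\ell$, put

$$
\Psi_j'(x;Y_0,\dots,Y_j)=\mathbb E_\xi\,\Psi_j(Y_j+Wx+\xi;\ Y_0,\dots,Y_{j-1}),
$$

where $\xi\sim N(0,\tilde\sigma_{j+1}^2(\delta^2I-W^2))$. At $x=w^{(j+1)}+\tilde\sigma_{j+1}Z$, the vector $Y_j+Wx+\xi$ has the law of $u^{(j)}+\sigma_jZ$ and is independent of $Y_0,\dots,Y_{j-1}$. By Jensen's inequality, averaging over $\xi$ does not increase the error. Now set $\Psi_{j+1}=\mathcal S\Psi'_j$, with parameters $\sigma_{j+1}$ and $h_{j+1}$. Lemma 2, applied conditionally on $Y_0,\dots,Y_j$, shows that this does not increase the error either.

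The observable vector $Y_\ell+Ww^\circ$ has the law of $u^{(\ell)}+\sigma_\ell Z$. Our estimator is

$$
\Psi_\ell(Y_\ell+Ww^\circ;\ Y_0,\dots,Y_{\ell-1}).
$$

Its root mean squared error is at most that of $\Psi_0(u^{(0)}+\sigma_0Z)$. We have

$$
\|w^{(j)}-w(\vartheta)\|\le\delta\|w^{(j+1)}-w(\vartheta)\|+h_j\|V^{(j)}\|,
$$

so this error is at most

$$
\sigma_0+C\sqrt d\sum_{j=1}^\ell\delta^jh_j+\delta^{\ell+1}\|w^\circ-w(\vartheta)\|.
$$

The sum is at most $\sigma\Phi_*/2$.

It remains to bound $\sigma_0$. Let $L_j=L_j(d)$, $z_j=\sigma_j^2/h_j^2$ and $z_{\ell+1}=0$. We have $\Phi_*^2\ge(9\delta)^{2j}/L_j$ and $e^{L_{j+1}}\le eL_j$. Downward induction gives, for $1\le j\le\ell$,

$$
z_j=\frac{2^{j+1}(3\delta)^{2j}}{\Phi_*^2}+\frac{e^{z_{j+1}}-1}{9}\le\frac49L_j+\frac e9L_j\le L_j .
$$

Hence $\sigma_0^2\le2\sigma^2+\sigma^2\Phi_*^2e^{L_1}/9\le2\sigma^2+\sigma^2\Phi_*^2d$. This proves (9).

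**Step 2: A pilot solution.** Changing constants, we may use two independent Gaussian sketches $A,B$ with $m$ rows each. Let $G=X^\top X$ and $\epsilon=C\sqrt{d/m}\le1/4$. With probability at least $0.99$, (4) holds with error $\epsilon$ on the span of $y$ and the columns of $X$. Then $X^\top A^\top AX\succeq I/2$.

Let $\hat w$ solve (1) for the data $(AX,Ay)$. Subtracting the two optimality conditions and using monotonicity of the subdifferential gives

$$
\|\hat w-w_*\|\le2\|X^\top(A^\top A-I)(Xw_*-y)\|\le4\epsilon\eta .
$$

Thus $r=y-X\hat w$ satisfies $\|r\|\le3\eta$.

Among symmetric matrices of norm at most $\delta$, let $W$ be one nearest to $I-X^\top A^\top AX$ in spectral norm. Then $\|I-G-W\|\le4\epsilon$. By (3), $w_*=w(\vartheta_*)$ for $\vartheta_*=X^\top y+(I-G-W)w_*$. The vector

$$
\vartheta_0=X^\top r+(I-W)\hat w=X^\top y+(I-G-W)\hat w
$$

is within $16\epsilon^2\eta$ of $\vartheta_*$.

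**Step 3: Whitening.** Condition on $A$. The decoder can compute $Br$. If $Br=0$, then almost surely $r=0$, so $\vartheta_0$ is known and we output $w_1(\vartheta_0)$.

Otherwise, let $P$ be the projection onto $r^\perp$, and put

$$
g=Br/\|r\|,\qquad \Sigma=X^\top PX,\qquad \varsigma=\|Br\|/\sqrt m.
$$

The matrix $BPX$ is independent of $g$ and has independent $N(0,\Sigma/m)$ rows. Conditionally on $g$, the two observable quantities

$$
Y=(BX)^\top Br+(I-W)\hat w,\qquad \hat\Sigma=(BX)^\top\big(I-gg^\top/\|g\|^2\big)BX
$$

are therefore independent. The first is Gaussian with mean $\vartheta_0+(\|g\|^2-1)X^\top r$ and covariance $\varsigma^2\Sigma$. The matrix $m\hat\Sigma$ is Wishart with $m-1$ degrees of freedom and scale $\Sigma$. By (4), with probability at least $0.98$,

$$
\|\hat\Sigma-\Sigma\|\le\epsilon,\qquad \big|\|g\|^2-1\big|\le C/\sqrt m,\qquad \varsigma\le C\eta/\sqrt m.
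$$

On this event, add to $Y$ independent Gaussian noise with covariance $\varsigma^2((2+\epsilon)I-\hat\Sigma)$. The total covariance becomes

$$
2\varsigma^2I+\varsigma^2(\epsilon I+\Sigma-\hat\Sigma),
$$

and the second summand lies between $0$ and $2\epsilon\varsigma^2I$. Absorb the noise of that summand into the mean. We then observe $\vartheta+\sqrt2\,\varsigma Z$ for a random $\vartheta$ independent of $Z$. With probability at least $0.99$,

$$
\|\vartheta-\vartheta_*\|\le C\eta\big(\epsilon^2+m^{-1/2}+\sqrt{\epsilon d/m}\big)\le\frac{C\eta}{\sqrt m}\big(1+\sqrt d\,(d/m)^{1/4}\big).
$$

Apply Step 1 conditionally on $\vartheta$, with $\sigma=\sqrt2\,\varsigma$, $w^\circ=\hat w$ and $\delta^\ell\le m^{-1/2}$. Since $w(\cdot)$ is 2-Lipschitz, (9) and Markov's inequality give the stated error with probability at least $2/3$. ∎

### A.3 Proof of Theorem 3

Put $\mathcal N(b)=\|b\|+\|b\|_1/\sqrt s$. Suppose a symmetric matrix $E$ satisfies $|b^\top Eb|\le\delta'\|b\|^2$ for all $2s$-sparse $b$. Then, for all $a$ and $b$,

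$$
|a^\top Eb|\le\delta'\mathcal N(a)\mathcal N(b). \tag{10}
$$

To see this, split each vector into blocks of $s$ entries in decreasing order of magnitude. The Euclidean norms of the blocks of $b$ sum to at most $\mathcal N(b)$.

This gives the uniqueness claimed in Section 4. The case $\lambda>0$ follows from strict convexity. For $\lambda=0$, all minimizers have the same fit and the same $\ell_1$ norm. If one is $s$-sparse, its difference $b$ from any other has $Xb=0$ and $\mathcal N(b)\le3\|b\|$. By (10), $b=0$.

**Upper bound.** The range of $\tau$ gives $m\ge Cs\log d$. Again use two independent Gaussian sketches $A,B$. By (4) and union bounds, with probability at least $0.98$ the matrix $AX$ has restricted isometry constant at most $1/50$ on $2s$-sparse vectors, and

$$
\|X^\top(A^\top A-I)(Xw_*-y)\|_\infty\le\psi/2,\qquad \psi=C\eta\sqrt{\log d/m}.
$$

Following [1], let $\hat w$ solve the sketched problem with $\ell_1$ weight $\tau+\psi$. Let $b=\hat w-w_*$, and let $S$ be the support of $w_*$. Subtracting the optimality conditions and multiplying by $b$ gives

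$$
\|AXb\|^2\le\tfrac\psi2\|b\|_1+\psi\big(\|b_S\|_1-\|b_{S^c}\|_1\big).
$$

Hence $\|b_{S^c}\|_1\le3\|b_S\|_1$ and $\mathcal N(b)\le5\|b\|$. By (10), $\|AXb\|^2\ge\|b\|^2/2$, so $\|b\|\le3\psi\sqrt s$. Also by (10), $r=y-X\hat w$ has norm at most $C\eta$.

Let $X_j$ denote column $j$, and output $T(\hat w_1+(BX_1)^\top Br)$. Given $A$, the argument of $T$ has mean $(X^\top y+W\hat w)_1$ and standard deviation at most $C\eta/\sqrt m$. By (10), $|(Wb)_1|\le10\delta\|b\|$. Comparing with (3), the error is at most $C\eta(1+\delta\sqrt{s\log d})/\sqrt m$ with probability at least $2/3$. Since $\delta\sqrt{s\log d}\ge1$, this is the stated bound.

**Lower bound: priors.** Rescale $y$, $\tau$ and $\eta$ so that $\eta=2$. Put

$$
\sigma=(200m)^{-1/2},\qquad k=\lfloor\gamma\log d/\log(4e)\rfloor.
$$

Let $a_0,\dots,a_k$ be equally spaced from $-1$ to $-3$, with only $a_0=-1$ if $k=0$. Lagrange interpolation gives weights $\omega_i$ such that $f(1)=\sum_i\omega_if(a_i)$ for all polynomials $f$ of degree at most $k$. They satisfy

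$$
\sum_i|\omega_i|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k\le d/s .
$$

Write $[a]$ for the point mass at $a$. The positive and negative parts of $\frac s{2d}([1]-\sum_i\omega_i[a_i])$ have equal mass, at most $1/2$. Add the same multiple of $[-1]$ to both to obtain probability laws $\mu_+$ and $\mu_-$. These agree in their first $k$ moments. The law $\mu_-$ is supported on $[-3,-1]$. So is $\mu_+$, except for an atom of mass $s/(2d)$ at $1$.

Let $t=c'_\gamma\sigma\sqrt{k+1}$. Expand the Gaussian likelihood ratio in Hermite polynomials and use $\mathbb E|\mathrm{He}_j(Z)|\le\sqrt{j!}$. The two laws of $tx+\sigma Z$, with $x\sim\mu_\pm$, are then within TV

$$
\sum_{j>k}\frac{(3t/\sigma)^j}{\sqrt{j!}}\le\sum_{j>k}(5c'_\gamma)^j\le d^{-2}, \tag{11}
$$

if $c'_\gamma$ is small enough. We may also assume $t\le\tau/2$.

**Lower bound: instances.** Let $u$ be the first standard basis vector of $\mathbb R^n$, and let $v$ be a uniform unit vector in $u^\perp$. Let $P$ be the projection onto $\{u,v\}^\perp$. For $2\le j\le d$, draw independently $z_j\sim N(0,P/(n-2))$ and $x_j\sim\mu_\pm$. With $\alpha=\delta/(20\sqrt s)$, set

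$$
y=v+\tau u,\qquad X_1=u,\qquad X_j=z_j+\theta_jv-\alpha u,\qquad \theta_j=(1+\alpha)\tau+tx_j .
$$

Then $|\theta_j|\le2\tau$, $X_1^\top y=\tau$ and $X_j^\top y=\tau+tx_j$. Comparing the objective with its value at zero shows that the optimal residual is at most $\|y\|\le\eta$.

For a $2s$-sparse unit vector $b$, with sums over $j\ge2$,

$$
\|Xb\|^2=\Big\|\sum b_jz_j\Big\|^2+\Big(\sum b_j\theta_j\Big)^2+\Big(b_1-\alpha\sum b_j\Big)^2 .
$$

By (4) and a union bound, with probability at least $0.99$ the first term is within $\delta/3$ of $1-b_1^2$ for all such $b$. The second term is at most $8s\tau^2\le\delta/3$. The third is within $\delta/3$ of $b_1^2$. Thus Assumption 2 holds.

Under the minus prior, $\|X^\top y\|_\infty\le\tau$, so $w_*=0$.

Under the plus prior, the set $S=\{j:x_j=1\}$ satisfies $s/4\le|S|<s$ with probability at least $0.99$. Let $w$ solve (1) restricted to $S\cup\{1\}$. On these coordinates $w=\phi(t\mathbf 1_S+Ww)$, with $\phi$ as in A.1 and $\|W\|\le\delta$. Therefore

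$$
\|w\|\le2t\sqrt{|S|},\qquad \|w-\kappa t\mathbf 1_S\|\le2\delta t\sqrt{|S|}.
$$

It follows that $\sum_{j\in S}w_j\ge t|S|/4$. Since $W_{11}=0$ and $W_{1j}=\alpha$,

$$
w_1=\kappa\alpha\sum_{j\in S}w_j\ge\alpha ts/32\ge c_\gamma\delta\eta\sqrt{s\log d/m}.
$$

We check that $w$ solves the full problem. For $j\notin S\cup\{1\}$, the vector $z_j$ is independent of $\sum_{i\in S}w_iz_i$ given $v$ and $x$. So, with probability at least $0.99$, all such $j$ satisfy

$$
|X_j^\top Xw|\le\|w\|\big(C\sqrt{\log d/n}+4\tau^2\sqrt s+2\alpha\big)\le t .
$$

Hence $X_j^\top(y-Xw)\in[\tau-4t,\tau]\subseteq[-\tau,\tau]$, and $w_*=w$.

**Lower bound: the decoder's view.** The first row of $(X,y)$ is deterministic, so its contribution to the sketch can be subtracted. We may then assume that $A$ acts on $u^\perp$ and has orthonormal rows.

Give $v$ to the decoder and put $b=Av$. With probability at least $0.99$, $\|b\|^2\le100m/(n-1)\le1/2$. Given $\theta$, the sketched columns are independent with laws

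$$
N\big(\theta_jb,\ (I-bb^\top)/(n-2)\big).
$$

This covariance dominates $\sigma^2bb^\top$, so column $j$ can be simulated from $\theta_j+\sigma Z_j$. By (11), the two views are within TV $0.01+1/d$. The two-prior bound completes the proof. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Let $f$ be the probability density proportional to $(\sin(x/8)/x)^8$. It has a finite sixth moment. Its characteristic function $\hat f$ is a multiple of an eightfold convolution of an interval indicator. So $\hat f$ is nonnegative, continuously differentiable and supported in $[-1,1]$. Define

$$
\nu_\pm(dx)=f(x)(1\mp\cos2x)\,dx.
$$

These are symmetric probability laws because $\hat f(2)=0$. Moreover,

$$
\hat\nu_+(\omega)-\hat\nu_-(\omega)=-\hat f(\omega-2)-\hat f(\omega+2).
$$

This difference is nonpositive, is not identically zero, and vanishes on $[-1,1]$.

(a) A symmetric law satisfies $\mathbb Eg^+=\frac1{2\pi}\int(1-\hat\nu(\omega))\,\omega^{-2}d\omega$. Hence $\gamma_0>0$.

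(b) Let $D$ be the difference of the two densities. Its Fourier transform is $(\hat\nu_+-\hat\nu_-)(h\omega)e^{-\omega^2/2}$, which vanishes for $|\omega|\le1/h$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$
\|D\|_1\le C\big(\|\hat D\|_2+\|\hat D'\|_2\big)\le C\Big(\int_{1/h}^\infty(1+\omega^2)e^{-\omega^2}d\omega\Big)^{1/2}\le Ce^{-1/(4h^2)} .
$$

(c) Such a polynomial is a linear combination of functions $e^{\mathrm i t\langle Hz,g\rangle}$ with $\|z\|_1\le k$. The entries of $H$ are $\pm1/k$, so $\|tHz\|_\infty\le1$. The expectation $\prod_j\hat\nu_\pm(t(Hz)_j)$ is therefore the same for both signs. ∎

### B.2 Proof of Lemma 2

We first construct a density $K$ with finite second moment such that

$$
|K^{(j)}(x)|\le K(x)\qquad\text{for all } x\in\mathbb R \text{ and } j\ge0. \tag{12}
$$

Let

$$
p(x)=\frac{\cosh1-\cos x}{1+x^2}=\frac12\int_{-1}^1\sinh(1-|\omega|)\,e^{\mathrm i\omega x}d\omega .
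$$

Then $p(x)\asymp(1+x^2)^{-1}$. The function $\omega^j\sinh(1-|\omega|)$, extended by zero outside $[-1,1]$, is continuous, and its derivative has total variation $O((j+1)^2)$. Integrating by parts twice gives, for $j\ge1$,

$$
|p^{(j)}(x)|\le C(j+1)^2/(1+x^2)\le C_2^j\,p(x),
$$

where $C_2$ is absolute. By Leibniz's rule, $|(p^2)^{(j)}|\le(2C_2)^jp^2$. So $K(x)\propto p(x/(2C_2))^2$ satisfies (12) and has tails of order $x^{-4}$. By (12), $K$ extends to an entire function with $|K(x+\mathrm iy)|\le e^{|y|}K(x)$.

Now define

$$
f(x)=\mathbb E\,\Psi(x+\tilde\sigma Z),\qquad q(u)=\mathbb E\,f(T(u+hV)),\qquad \mathcal S\Psi(y)=\mathbb E\,q(y+\mathrm i\sigma Z).
$$

The function $q$ is a convolution with the rescaled product kernel, so it is entire. By the bound on $K(x+\mathrm iy)$, the function $\mathcal S\Psi$ is the convolution of $f\circ T$ with an integrable kernel that has a finite first moment. This kernel is real by the symmetry of $Z$. Both Lipschitz claims follow. The map $\mathcal S$ is linear and preserves constants, so we may assume $b=0$.

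Let $\alpha$ be a multi-index with support $J$, and write $\partial_J=\prod_{j\in J}\partial_j$. To compute $\partial^\alpha q$, put one derivative for each $j\in J$ on $f\circ T$, and put the remaining derivatives on the kernel. Since $T$ acts coordinate-wise, in the weak sense

$$
\partial_J(f\circ T)(x)=(\partial_Jf)(T(x))\prod_{j\in J}T'(x_j).
$$

Using $|T'|\le1$ and (12), we obtain

$$
|\partial^\alpha q(u)|\le h^{|J|-|\alpha|}\,\mathbb E\big|(\partial_Jf)(T(u+hV))\big|. \tag{13}
$$

Let $Z'$ be another independent standard Gaussian vector, and expand $q(u+\sigma(Z+\mathrm iZ'))$ in its Taylor series at $u$. By (13), the series is dominated by a multiple of $\exp(\sigma\|Z+\mathrm iZ'\|_1/h)$, which is square integrable. We have $\mathbb E_{Z'}(Z+\mathrm iZ')^\alpha=\mathrm{He}_\alpha(Z)$, so orthogonality of the Hermite polynomials gives

$$
\mathbb E\,\mathcal S\Psi(u+\sigma Z)^2=\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\big(\partial^\alpha q(u)\big)^2 .
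$$

Apply (13) and Jensen's inequality, and group the multi-indices by support. Since $\sum_{j\ge1}\sigma^{2j}h^{2-2j}/j!=\tilde\sigma^2$,

$$
\mathbb E\,\mathcal S\Psi(u+\sigma Z)^2\le\mathbb E\sum_{J\subseteq[d]}\tilde\sigma^{2|J|}(\partial_Jf)(T(u+hV))^2 .
$$

Finally, $\tilde\sigma^{|J|}\partial_Jf(x)=\mathbb E[\Psi(x+\tilde\sigma Z)\prod_{j\in J}Z_j]$, and the products $\prod_{j\in J}Z_j$ are orthonormal. Bessel's inequality bounds the right side by $\mathbb E\,\Psi(T(u+hV)+\tilde\sigma Z)^2$. ∎

### B.3 Proof of Lemma 3

Let $N=k^2$, and let $t\in(0,1]$ be an absolute constant chosen below. Take $NM$ copies of the gadget, indexed by $(l,r)\in[N]\times[M]$. Join them by $U_{j,(l,r)}=H_{jl}/\sqrt M$. The new output vector is $\mathbf 1/\sqrt N$ on the new layer.

The new priors are generated as follows.

1. Draw $g\sim\nu_\pm^{\otimes N}$ and put $\alpha=\sin(tHg)$.
2. Given $g$, draw the input of copy $(l,r)$ independently from $\frac{1+\alpha_l}2\pi_++\frac{1-\alpha_l}2\pi_-$.

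**Size and second moment.** The size is $p'=N(Mp+1)$. Since $|\bar F|\le2R$,

$$
R'^2\le NM(R^2+\beta^2\bar F^2)\le2NMR^2\le2R^2p'/p.
$$

**Leakage.** The input of the new layer is the same constant under both priors. Let $P_\pm$ be the laws of $\theta+\sigma Z$ for one old gadget, and put

$$
\bar P=(P_++P_-)/2,\qquad D=(P_+-P_-)/2.
$$

Then $\|D\|_1=\epsilon$. Given $g$, the noisy inputs of the copies have law $\bigotimes_{l,r}(\bar P+\alpha_lD)$. Expand this product and average over $g$. By Lemma 1(c), all terms with at most $k$ factors of $D$ agree under the two priors. Every coefficient has absolute value at most one, so

$$
\epsilon'\le\sum_{j>k}(NM\epsilon)^j\le\sum_{j>k}e^{-j}\le e^{-k}.
$$

**Signal.** Given $g$, the isolated outputs $F_{l,r}$ are independent. They have mean $\bar F+\Gamma\alpha_l$ and variance at most $(C_0^2+1)\Gamma^2$. So the vector $x$ in (8) satisfies

$$
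\big\|x-\beta\Gamma\sqrt M\,H\alpha\big\|_{L_2}\le C\beta\Gamma\sqrt N .
$$

The coordinates of $g$ are independent and symmetric with bounded sixth moments, so $\mathbb E(Hg)_l^6\le C$. Therefore $\|\alpha-tHg\|_{L_2}\le Ct^3\sqrt N$. Put $\Lambda=\beta\Gamma t\sqrt M$. Since $H^2=I$,

$$
\|x-\Lambda g\|_{L_2}\le C\Lambda\sqrt N\Big(t^2+\frac1{t\sqrt M}\Big).
$$

Combining this with (8) and (5) gives

$$
\|v-\kappa\Lambda g^+\|_{L_2}\le C\Lambda\sqrt N\Big(t^2+\frac1{t\sqrt M}+\beta^2+\frac\Lambda\tau\Big),
$$

where $C$ does not depend on $t$ or $M$.

Choose $t$ small, then $M$ large, and then $\beta_0$ small. Because $\Lambda\le2\sqrt M\,R$, the hypothesis $R\le c\tau$ makes the last term small as well. Thus (7) holds. The new system therefore satisfies (6), and

$$
\Gamma'\ge\gamma_0\beta\Gamma t\sqrt{NM}/4.
$$

Since $p'\le2NMp$, we conclude that $\Gamma'/\sqrt{p'}\ge c\beta\,\Gamma/\sqrt p$. ∎
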